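# Global Coordinates of Bounded Distortion from Local Sampling on a Single-Chart Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Manifold Learning looks for $q$ global coordinates on an unknown $q$-dimensional Data Manifold. The usual guarantees require the manifold to be flat or conformally flat. For general finite metric spaces and $q\ge3$, computing an embedding into $\mathbb R^q$ with bounded distortion is NP-hard even when one is known to exist. We consider a manifold, possibly curved, that is the image of a ball under an unknown chart of distortion at most $L$, and a noiseless sample large enough to populate every small neighborhood. For fixed $L$ and fixed $q\ge2$, $q\ne4$, we give a deterministic algorithm whose running time is quasi-polynomial in the sample size. Its output is uniformly close to a true chart of the whole manifold, with distortion bounded in terms of $q$ and $L$ only. For $q=4$ we obtain the same conclusion in subexponential time. The constants come from compactness arguments and are not explicit.

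**Keywords:** Manifold Learning, Local Sampling, Bi-Lipschitz Parameterization, Quasi-Polynomial Algorithms

## Introduction

Most Manifold Learning algorithms first describe small neighborhoods of the sample points and then assemble these descriptions into global coordinates. Yanovich (2016) studied the statistical basis of the first stage in the single-chart model of Bernstein and Kuleshov (2014). He showed that, with high probability, all small balls away from the boundary contain many sample points. The problem that motivates his work concerns the second stage: to construct $q$ coordinates on the entire manifold. We ask whether well-populated neighborhoods make this possible without an exponential search.

The classical guarantees cover manifolds that are isometric or conformal to a Euclidean domain (Tenenbaum *et al.*, 2000; de Silva and Tenenbaum, 2003; Donoho and Grimes, 2003). Spectral methods can fail even on flat manifolds (Goldberg *et al.*, 2008). For curved manifolds one can construct local charts (Jones *et al.*, 2008), embeddings with more than $q$ coordinates (Baraniuk and Wakin, 2009; Verma, 2013), or an approximating manifold without global coordinates (Fefferman *et al.*, 2020). Vigouroux *et al.* (2026) obtain a global chart when a certain loss is driven to zero. We know of no earlier algorithm with subexponential running time that guarantees $q$ coordinates of bounded distortion in the single-chart model.

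There are two reasons to expect difficulty. First, for every fixed $q\ge3$ it is NP-hard to distinguish $N$-point metric spaces that embed in $\mathbb R^q$ with constant distortion from those that need distortion $N^{c/q}$ (Matoušek and Sidiropoulos, 2010). Second, the existence of a good chart cannot be checked one scale at a time. Surfaces that look regular at every scale may have no bi-Lipschitz parameterization (Laakso, 2002; Bishop, 2007), even when they are nearly flat (arXiv:2612.41019). Criteria in terms of finite subsets are studied in arXiv:2612.27232.

We prove that a dense sample nevertheless allows a chart of bounded distortion to be found in quasi-polynomial time when $q\ne4$. The distortion bound does not depend on the curvature, the reach, the ambient dimension or the sample size.

The next two sections formulate the problem and describe the method. Sections Data Model and Main Results give the assumptions and the theorems. Section Some Definitions and Lemmas states the geometric tools, and Section Proof of Main Theorems constructs and analyzes the algorithm. Appendix A states the published theorems that we use, and Appendix B proves the geometric lemmas.

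## Common Manifold Learning Problem

Let $\mathbb X=f(\mathbb B)\subset\mathbb R^p$ be the Data Manifold, where $\mathbb B\subset\mathbb R^q$, and let $d_{\mathbb X}$ be its geodesic distance. We call $h:\mathbb X\to\mathbb R^q$ a *$D$-chart* if

$$D^{-1}d_{\mathbb X}(X,X')\le|h(X)-h(X')|\le D\,d_{\mathbb X}(X,X')\qquad(X,X'\in\mathbb X).$$

Given a sample $X_1,\dots,X_N$, the task is to compute features $y_1,\dots,y_N\in\mathbb R^q$ that are uniformly close to the values of some $D$-chart, and to extend them to new points. The map $f$ itself is not identifiable, so any such chart is an acceptable answer.

## Results Description

The algorithm works from coarse scales to fine ones. At each scale it divides the sample into cells, each described by polylogarithmically many points. Dynamic programming selects coordinates in a cell that can be continued to all finer scales. This resembles the scheme of Arora (1998) for geometric optimization.

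Neighboring cells make incompatible choices along the wall between them. The deformation theorem of Sullivan (1979) shows that the choices can be glued, but each gluing increases the distortion. Some points lie near a wall at every scale, so these losses accumulate.

The main step is to prevent this accumulation. We make the walls so tortuous that no Lipschitz graph can follow them for long. Near such a wall, the derivative of a smooth map can be reset to have universally bounded distortion, while the distortion elsewhere grows by only $O(1/\log N)$. Gluing therefore always starts from the same constant. The small losses away from the walls have a bounded sum over the $O(\log N)$ scales.

The reset uses the width functions of Alberti *et al.* (2010). The walls are related to the surfaces without rectifiable curves of Bishop (1999), and their construction resembles the labyrinth of Jorge and Xavier (1980). A glued map must be smoothed before it is reset. This is the only place where $q\ne4$ is needed.

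## Data Model

About the manifold we assume:

**M1.** $\mathbb X=f(\mathbb B)\subset\mathbb R^p$, where $\mathbb B$ is the closed unit ball of $\mathbb R^q$, $q\ge2$, and $f$ is unknown.

**M2.** For some $L\ge1$ and $\tau>0$, and all $b,b'\in\mathbb B$,
$$\min\{|b-b'|,\tau\}\le|f(b)-f(b')|\le L|b-b'|.$$

**M3.** The numbers $q$ and $L$ are fixed and known.

About the sample and the neighborhood radius we assume:

**S1.** $X_1,\dots,X_N$ are independent with a common law $\mu$ on $\mathbb X$.

**S2.** For some $p_0>0$, $\mu(f(\{b'\in\mathbb B:|b'-b|\le t\}))\ge p_0t^q$ for all $b\in\mathbb B$ and $0<t\le1$.

**P1.** $0<\varepsilon\le\min\{\tau,1/2\}$.

*Note 1.* Suppose, as in Yanovich (2016), that the eigenvalues of $J_f^TJ_f$ lie in $[c_J,C_J]$ and that $\mathbb X$ has positive reach. At distances below the reach, the geodesic distance is at most $\pi/2$ times the Euclidean one (Boissonnat *et al.*, 2019). Hence M2 holds in a suitable unit of length with $L=\frac\pi2\sqrt{C_J/c_J}$. A convex body as coordinate domain reduces to the ball by a radial map, and its eccentricity then enters $L$.

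The algorithm uses only a metric consequence of these assumptions. A finite metric space $(\mathcal X,d)$ is a *$(\lambda,n)$-sample* if it can be identified with a subset of $n\mathbb B$ so that every point of $n\mathbb B$ is within distance 1 of $\mathcal X$ and

$$|x-y|\le d(x,y)\le\lambda|x-y|\qquad(x,y\in\mathcal X).\tag{1}$$

The identification is hidden from the algorithm. Running time counts arithmetic operations, square roots and comparisons.

## Main Results

**Theorem 1 (global coordinates).** Let $q\ge2$, $q\ne4$ and $L\ge1$. There are constants $C,D$, depending only on $q$ and $L$, and a deterministic algorithm with the following property. Under M1–M3, S1–S2 and P1, it computes $y_1,\dots,y_N\in\mathbb R^q$ from the sample and $\varepsilon$ in time

$$O(pN^2+N^C)+\exp\big(C\log^C(1/\varepsilon)\big).$$

With probability at least

$$1-(25L/\varepsilon)^q\exp\big(-p_0N(\varepsilon/(10L))^q\big),$$

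there is a $D$-chart $h$ of $\mathbb X$ such that $\max_i|y_i-h(X_i)|\le D\varepsilon$.

**Corollary 1 (out-of-sample extension and reconstruction).** In Theorem 1 take $\varepsilon=25L(\log N/(p_0N))^{1/q}$, with $N\ge3$ large enough for P1. The running time is then $O(pN^2)+\exp(C\log^CN)$. Let $\hat h(X)$ be the feature of a sample point nearest to $X$, and let $\hat g(y)$ be a sample point whose feature is nearest to $y$. With probability at least $1-N^{-5}$,

$$\sup_{X\in\mathbb X}|\hat h(X)-h(X)|\le C\varepsilon,\qquad\sup_{X\in\mathbb X}|\hat g(h(X))-X|\le C\varepsilon.$$

**Theorem 2 (metric form).** Let $q\ge2$, $q\ne4$ and $\lambda\ge1$. There are constants $C,D$, depending only on $q$ and $\lambda$, and a deterministic algorithm with the following property. Given $n\ge2$ and the metric of a $(\lambda,n)$-sample $\mathcal X$, it computes a map $F:\mathcal X\to\mathbb R^q$ in time $O(|\mathcal X|^C)+\exp(C\log^Cn)$. This map satisfies $|F-T|\le D$ on $\mathcal X$ for some $D$-bi-Lipschitz map $T:n\mathbb B\to\mathbb R^q$.

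**Theorem 3 (all dimensions).** Let $q\ge2$ be arbitrary and $\delta>0$. Theorems 1 and 2 hold with the exponential terms in the running times replaced by $\exp(C\varepsilon^{-\delta})$ and $\exp(Cn^\delta)$, respectively. Here $C$ and $D$ also depend on $\delta$.

*Note 2.* If distinct points of $\mathcal X$ are at distance at least 1, Theorem 2 gives bounded distortion on all pairs. Round $F$ to $\mathbb Z^q$ and spread each fiber, which has bounded size, evenly over a segment of length $1/4$. The hardness theorem of Matoušek and Sidiropoulos (2010) concerns bounded-distortion embedding without the density assumption.

## Some Definitions and Lemmas

### Local Distortion and Regular Maps

We write $B(x,t)$ for an open Euclidean ball and $S^{+t}$ for the open $t$-neighborhood of $S\subset\mathbb R^q$. All sets $S$ below are bounded. A map is $k$-bi-Lipschitz if it changes distances by a factor between $1/k$ and $k$.

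Let $\kappa(T,x)$ be the infimum of those $k$ for which $T$ is $k$-bi-Lipschitz near $x$, and let $\kappa(T,S)=\sup_{x\in S}\kappa(T,x)$. For maps into $\mathbb R^q$, John (1968) proved:

$$\kappa(T,B(x,t))\le k\ \Longrightarrow\ T\text{ is $k$-bi-Lipschitz on }B(x,t/k^2),\quad T(B(x,t))\supset B(T(x),t/k).\tag{2}$$

Let $\mathcal X$ satisfy (1). Put $\mathcal B(z,t)=\{x\in\mathcal X:d(x,z)\le t\}$. A *$t$-net* is a maximal subset with mutual $d$-distances greater than $t$. By a volume bound, it can be greedily colored so that points of the same color are more than $bt$ apart, using a number of colors that depends only on $q,\lambda,b$.

A map $F$ defined on part of $\mathcal X$ is *$(k;a,b)$-regular on $S$* if

$$k^{-1}d(x,y)\le|F(x)-F(y)|\le k\,d(x,y)$$

for all $x,y\in S$ in its domain with $a\le d(x,y)\le b$.

### Gluing, Interpolation and Smoothing

In Lemmas 1–3, $\Psi$ is an increasing function that depends only on $q,\lambda$. The constant $c$ may also depend on the overall bound $K$. It is essential that $\Psi$ does not depend on $K$.

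**Lemma 1 (gluing).**

(a) There is $c_0=c_0(q)$ with the following property. Let $h$ be an embedding of $S^{+c_0\eta}$ into $\mathbb R^q$ with bounded $\kappa$ and $|h-\mathrm{id}|\le\eta$. Then there is a homeomorphism $g$ of $\mathbb R^q$ with $g=h$ on $S$, $g=\mathrm{id}$ outside $S^{+c_0\eta}$, and $|g-\mathrm{id}|\le c_0\eta$. Moreover, $\kappa(g,x)\le\Psi(k)$ whenever $k\ge1$ bounds $\kappa(h,\cdot)$ on the part of its domain in $B(x,c_0\eta)$.

(b) Suppose that $\kappa(T,\cdot)\le K$, $\kappa(T',\cdot)\le K$ and $|T-T'|\le\eta$ on $S^{+c\eta}$. Then there is a map $T''$ on the domain of $T$ with $T''=T'$ on $S$, $T''=T$ outside $S^{+c\eta}$, and $|T''-T|\le c\eta$. Moreover, $\kappa(T'',x)\le\Psi(k)$ whenever $k$ bounds $\kappa(T,\cdot)$ and $\kappa(T',\cdot)$ wherever they are defined in $B(x,c\eta)$.

**Lemma 2 (interpolation).** Let $Y\subset\mathcal X$ and $F:Y\to\mathbb R^q$. Suppose that every point of $S^{+ca}$ is within distance $a$ of $Y$, and that $F$ is $(K;a,ca)$-regular on $S^{+ca}$. Then there is a map $T$ on a neighborhood of $S$ with these properties:

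- $|T(x)-F(y)|\le ca$ whenever $x\in S$, $y\in Y$ and $|x-y|\le a$.
- $\kappa(T,x)\le\Psi(k)$ whenever $x\in S$, $1\le k\le K$ and $F$ is $(k;a,ca)$-regular on $B(x,ca)$.

**Lemma 3 (smoothing).** Let $q\ne4$, let $B$ be a ball, and suppose that $\kappa(T,B^{+ct})\le K$. Then there is a smooth local diffeomorphism $A$ on $B$ with $|A-T|\le Kt$ and

$$\kappa(A,x)+t|\nabla^2A(x)|\le\Psi\big(\kappa(T,B(x,ct))\big)\qquad(x\in B).$$

*Note 3.* These lemmas adapt known techniques to give the local bounds that we need. Lemma 1 follows from the work of Sullivan (1979) and Tukia and Väisälä (1981). Extension of bi-Lipschitz maps from nets of the whole space, a global counterpart of Lemma 2, is proved in Section 14 of arXiv:2612.29362. Lemma 3 combines smoothing theory with the finiteness method of Tukia and Väisälä (1982); compare also Attie (1994).

### Thin Walls and the Reset

A *$\Lambda$-graph* in a coordinate direction $e$ is a $\Lambda$-Lipschitz curve $\gamma:I\to\mathbb R^q$ with $\langle\gamma(\theta),e\rangle=\theta$. A set $E$ is *$(\Lambda,\alpha,C)$-thin below $R$* if

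$$|\gamma^{-1}(E^{+s})|\le C(s/t)^\alpha t\tag{3}$$

for every $\Lambda$-graph with $|I|=t$ and all $1\le s\le t\le R$.

The *wall* of a partition of $\mathcal X$ into cells is the set of points within $d$-distance $3\lambda$ of another cell.

**Lemma 4 (thin walls).** For every $\Lambda\ge1$ there are $\alpha\in(0,1)$ and $C$, depending only on $q,\lambda,\Lambda$, with the following property. For each $R\ge1$ one can compute from $d$, in time polynomial in $|\mathcal X|$ and $\log R$, a partition into cells $\Omega\subset\mathcal B(z_\Omega,R/2)$ whose wall is $(\Lambda,\alpha,C)$-thin below $R$. The centers $z_\Omega$ are distinct points of an $R/4$-net.

For an invertible matrix put $\Phi(P)=|P|^2+|P^{-1}|^2$, with Frobenius norms. For a local diffeomorphism, $\kappa(A,x)^2\le\Phi(\nabla A(x))\le2q\,\kappa(A,x)^2$.

**Lemma 5 (reset).** For every $\Phi_*\ge2q$ there is $\Lambda$, and for every $\alpha\in(0,1)$ and $C$ there is then $C_1\ge2$, such that the following holds. Let $E$ be $(\Lambda,\alpha,C)$-thin below $R$. Let $0<\omega\le1/2$ and $t\le R$, and suppose that

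$$s:=(\omega/C_1)^{C_1}t\ge1.$$

Let $B$ be a ball, and let $A$ be smooth on $B^{+t}$ with $\Phi(\nabla A)\le\Phi_*$ and $|\nabla^2A|\le\Phi_*/t$. Then there is a smooth map $A'$ on $B$ such that

$$|A'-A|\le t,\qquad|\nabla^2A'|\le1/s,\qquad\Phi(\nabla A')\le\Phi(\nabla A)+\omega,$$

and $\Phi(\nabla A')\le2q+3$ on $B\cap E^{+s}$.

Lemmas 1–5 are proved in Appendix B.

## Proof of Main Theorems

Let $\mathcal X$ be a $(\lambda,n)$-sample and $q\ne4$. We first construct coordinates on $\mathcal X\cap B(0,3n/4)$, and treat the boundary afterwards. The algorithm only searches finite sets for solutions of inequalities involving $d$. Hidden coordinates and continuous maps serve to prove that these searches succeed.

### Constants and Scales

Enlarge $\Psi$ so that it is integer-valued and $\Psi(k)\ge10q\lambda k^2$. Powers of functions denote iteration. Put $\Theta=\Psi^5$. Let $\chi=\chi(q,\lambda)$ colors suffice for any $t$-net when points of the same color must be more than $10t$ apart. Define

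$$K_0=2\lambda(2q+3),\quad K_1=\Theta^\chi(K_0),\quad K_2=\Theta(K_1),\quad K_3=\Theta^{2\chi}(K_2),$$
$$\Phi_*=\Theta(K_3),\qquad K=2\lambda\Phi_*.$$

Now take $\Lambda$ from Lemma 5, then $\alpha,C$ from Lemma 4, and then $C_1$ from Lemma 5. Below, $c$ denotes quantities that depend only on the constants fixed so far. Only finitely many occur, and we fix an integer $H$ such that $H^{1/4}$ exceeds all of them.

By (1), (2) and the triangle inequality, we have the following rounding rule.

**(R)** Let $k\le K$. If $|G(x)-T(x)|\le ca$ and $\kappa(T,B(x,2K^2b))\le k$ for all $x\in Y\subset\mathcal X$, then $G$ is $(2\lambda k;Ha,b)$-regular on $Y$.

Put

$$\omega=\frac1{2\lceil\log_2n\rceil},\qquad M=\big\lceil H^{5\chi+7}(C_1/\omega)^{C_1}\big\rceil.$$

Let $J\ge0$ be the largest integer with $M^{J+1}\le n/24$, or $J=0$ if there is none. Then $J\omega\le1$. For the levels $0\le j\le J$ define

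$$u_j=M^{J-j},\quad r_j=H^{2\chi+1}u_j,\quad\rho_j=H^{2\chi+2}r_j,\quad w_j=H^3\rho_j,\quad R_j=Mu_j.$$

Thus $u_j=R_{j+1}$ and $Hw_j\le R_j$. In the passage from level $j$ to level $j+1$ we also use

$$a_i=H^{i+1}u_{j+1},\quad\eta_i=H^{i+1}r_j\quad(0\le i\le2\chi),\qquad s_i=H^{\chi-i}w_{j+1}\quad(0\le i\le\chi).$$

These satisfy

$$a_{2\chi}=r_{j+1},\qquad\eta_{2\chi}=\rho_j/H,\qquad s_\chi=w_{j+1},\qquad(\omega/C_1)^{C_1}u_j\ge Hs_0.\tag{4}$$

At each level compute a $u_j$-net $\mathcal N_j$ and a nearest-point map $\pi_j:\mathcal X\to\mathcal N_j$. Also compute the partition of Lemma 4 with $R=R_j$. Let $E_j$ be its wall, and put

$$Z_j(t)=\{x\in\mathcal X:d(x,E_j)\le t\}.$$

A *table* of level $j$ is a map $F:\mathcal N_j\to u_j\mathbb Z^q$. Its regularity always refers to net points. When comparing it with other maps, we write $F(x)$ for $F(\pi_jx)$. *Rounding* means taking a nearest point of the relevant lattice.

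### Winning States

A *state* on a cell $\Omega$ of level $j$ is a map $\phi:\pi_j(\Omega)\to u_j\mathbb Z^q$. All states of level $J$ are *winning*. For $j<J$, a state is winning if it has a *plan*. This is a map $P:\mathcal N_{j+1}\cap\Omega\to u_{j+1}\mathbb Z^q$ such that:

**W1.** $|P-\phi|\le\eta_0$, and $P$ is $(K;a_0,\rho_j)$-regular.

**W2.** $P$ is $(K_2;a_0,\rho_j)$-regular on $Z_j(H^2\rho_j)$ and $(K_0;a_0,s_0)$-regular on $Z_{j+1}(s_0)$.

**W3.** $P$ induces a winning state on every cell $\Omega'$ of level $j+1$ with $\pi_{j+1}(\Omega')\subset\Omega$.

A plan has $M^{O(1)}$ entries, each with $M^{O(1)}$ possible values, and W3 involves $M^{O(1)}$ cells. Recursive enumeration therefore decides whether a state is winning, and finds a plan, in time

$$\exp\big((J+1)M^{O(1)}\big)=\exp\big(O(\log^{O(1)}n)\big).\tag{5}$$

**Lemma 6 (smooth states win).** A state $\phi$ on a cell $\Omega$ of level $j$ is winning if there is a smooth map $A$ on $B(z_\Omega,2R_j)$ such that:

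1. $|\phi-A|\le Hr_j/2$ on $\Omega$.
2. $\Phi(\nabla A)\le\Phi_*-1+j\omega$ and $|\nabla^2A|\le\Phi_*/u_j$.
3. $\Phi(\nabla A)\le\Psi^3(K_1)$ at the points of $E_j^{+2H^2\rho_j}$.

*Proof.* Use downward induction on $j$. The case $j=J$ holds by definition. For $j<J$, apply Lemma 5 on $B(z_\Omega,R_j)$ with $E=E_{j+1}$ and $t=u_j$. By (4), the resulting map $A'$ satisfies

$$\Phi(\nabla A')\le\Phi(\nabla A)+\omega,\qquad|\nabla^2A'|\le1/u_{j+1},$$

and $\Phi(\nabla A')\le2q+3$ on $E_{j+1}^{+Hs_0}$.

Let $P$ be the rounding of $A'$. Since $|A'-A|\le u_j$, we have $|P-\phi|\le\eta_0$. The three regularity requirements follow from (R), using assumption 2, assumption 3 and the bound near $E_{j+1}$, respectively.

If $\Omega'$ is as in W3, then $B(z_{\Omega'},2R_{j+1})\subset B(z_\Omega,R_j)$. The induced state is within $cu_{j+1}$ of $A'$. Hence $A'$ satisfies all three assumptions at level $j+1$, and that state is winning. ∎

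**Lemma 7 (regular states win).** Let $F$ be a table of level $j$, and let $\Omega$ be a cell of that level with $B:=B(z_\Omega,3R_j)\subset n\mathbb B$. Suppose that $F$ is $(K_3;r_j,w_j)$-regular on $B$ and $(K_1;r_j,w_j)$-regular on $B\cap Z_j(w_j)$. Then its state on $\Omega$ is winning.

*Proof.* Apply Lemma 2 with $a=r_j$, and then Lemma 3 with $t=r_j$. This gives a smooth map $A$ on $B(z_\Omega,2R_j)$, within $cr_j$ of $F$, with $\Phi(\nabla A)\le\Psi^3(K_3)$ and $|\nabla^2A|\le\Psi^2(K_3)/r_j$.

If $x\in E_j^{+2H^2\rho_j}$, then $\mathcal X\cap B(x,cr_j)\subset Z_j(w_j)$. The local bounds in the two lemmas therefore give $\Phi(\nabla A(x))\le\Psi^3(K_1)$. Now Lemma 6 applies. ∎

### Passage to the Next Level

Put $n_j=n-4R_0-\sum_{i<j}R_i$ and $\rho_{-1}=\infty$. We construct tables $F_j$ with the following properties for points in $B(0,n_j)$ and cells meeting that ball.

**I1.** $F_j$ is $(K_1;r_j,w_j)$-regular on $Z_j(w_j)$.

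**I2.** The state of $F_j$ on each cell of level $j$ is winning.

**I3.** $F_j$ is $(K;r_j,\rho_{j-1})$-regular. If $j\ge1$, then $|F_j-F_{j-1}|\le\rho_{j-1}/H$ on $\mathcal N_j$.

For $F_0$, search for a $(2\lambda;r_0,\infty)$-regular table with values of norm at most $n+\sqrt q\,u_0$. The rounded hidden coordinates are such a table. Since $n/u_0\le24M^2$, the search takes time $\exp(M^{O(1)})$. Properties I1 and I3 are immediate, and I2 follows from Lemma 7.

Suppose that $F_j$ has been constructed. Write $\rho=\rho_j$ and $Z=Z_j(H^2\rho)$. Choose a plan in each cell, and let $G$ be their union. In a cell whose state is not winning, use the values of $F_j$ instead.

The plans need correction only near the wall, because

$$x,y\text{ lie in different cells and }d(x,y)\le\rho\quad\Longrightarrow\quad x,y\in Z_j(2\lambda\rho).\tag{6}$$

To see this, walk along the segment $[x,y]$ in steps of length at most 1, and replace each intermediate point by a point of $\mathcal X$ within distance 1. Two consecutive points lie in different cells, so they belong to the wall.

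We correct $G$ by two *sweeps*. Put $l=3\lambda\rho$ in the first and $l=8\lambda\rho$ in the second. Take a $\rho$-net of $Z_j(l)$ and color it with $\chi$ colors as above. Let $U_i$ be the union of $\mathcal X\setminus Z_j(l)$ and the balls $\mathcal B(z,\rho)$ whose centers have color at most $i$. Define

$$S_i=\{x:d(x,U_i)\le(1-i/\chi)\rho\},\qquad S_i^\circ=\{x:d(x,U_{i-1})\le(1-i/\chi)\rho\}.$$

These sets have three properties:

- $S_0$ avoids $Z_j(l-\rho)$, and $S_\chi=\mathcal X$.
- $S_i$ is covered by $S_i^\circ$ and the balls $\mathcal B(z,2\rho)$ with $z$ of color $i$.
- Points of $\mathcal X$ within Euclidean distance $\rho/(\lambda\chi)$ of $S_i^\circ$ lie in $S_{i-1}$.

The first sweep glues the plans. Its requirement after round $i$ is

$$|G-F_j|\le\eta_i,\qquad G\text{ is }(\Theta^i(K_2);a_i,\rho)\text{-regular on }Z\cap S_i.\tag{7}$$

The second sweep restores small distortion near the next wall. Its requirement after round $i$ is

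$$\begin{gathered}|G-F_j|\le\eta_{\chi+i},\qquad G\text{ is }(\Theta^{\chi+i}(K_2);a_{\chi+i},\rho)\text{-regular on }Z,\\G\text{ is }(\Theta^i(K_0);a_{\chi+i},s_i)\text{-regular on }Z_{j+1}(s_i)\cap S_i.\end{gathered}\tag{8}$$

In round $i$, for each center $z$ of color $i$, search for new values on $\mathcal N_{j+1}\cap\mathcal B(z,3\rho)$. They must satisfy every inequality of the new requirement that involves one of these points. If the search fails, keep the old values.

Each search takes time $\exp(M^{O(1)})$. No inequality involves two balls of the same color. An inequality that involves none of them follows from the previous requirement. Let $F_{j+1}$ be the table obtained after both sweeps.

**Lemma 8.** The table $F_{j+1}$ satisfies I1–I3.

*Proof.* The arguments for a center $z$ use only data in $B(z,2H\rho)$. We therefore prove (7) and (8) in a ball whose radius starts at $n_j$ and decreases by $3H\rho$ per round. Since $6\chi H\rho+4R_{j+1}\le R_j$, this leaves enough room for the assertions in $B(0,n_{j+1})$.

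*First sweep.* For $i=0$, (7) follows from W1, W2 and (6). Consider a center $z$ of color $i\ge1$, and put $k=\Theta^{i-1}(K_2)$.

By I1 and Lemma 2, there is a map $T$ on $B(z,H\rho)$ within $cr_j$ of $F_j$, with $\kappa(T,\cdot)\le\Psi(K_1)$. Put $V=S_i^\circ\cap\mathcal B(z,4\rho)$. By the previous requirement and Lemma 2, there is a map $T'$ on $V^{+\rho/(2\lambda\chi)}$ within $ca_{i-1}$ of $G$, with $\kappa(T',\cdot)\le\Psi(k)$. On that set $|T-T'|\le2\eta_{i-1}$.

Since $\eta_{i-1}\le\rho/H$, Lemma 1(b) gives a map $T''$ on $B(z,H\rho)$ with

$$T''=T'\text{ on }V,\qquad|T''-T|\le c\eta_{i-1},\qquad\kappa(T'',\cdot)\le\Psi^2(k).$$

Take its rounding as the new values. The resulting table is within $ca_{i-1}$ of $T''$ on $S_i\cap\mathcal B(z,4\rho)$, because the unchanged points of this set lie in $V$. By (R), the required inequalities hold, so the search succeeds.

*Second sweep.* The first sweep changes values only in $Z_j(6\lambda\rho)$, which the new set $S_0$ avoids. Hence (8) for $i=0$ follows from (7) for $i=\chi$, W2 and (6).

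Consider a center $z$ of color $i\ge1$. Put

$$k=\Theta^{\chi+i-1}(K_2),\quad k'=\Theta^{i-1}(K_0),\quad a=a_{\chi+i-1},\quad t=s_{i-1}/\sqrt H,$$

and let $V=S_i^\circ\cap Z_{j+1}(s_i)\cap\mathcal B(z,4\rho)$.

Points of $\mathcal X$ in $V^{+s_{i-1}/(2\lambda)}$ lie in $S_{i-1}\cap Z_{j+1}(s_{i-1})$. Thus Lemma 2 gives a map $T$ on $B(z,H\rho)$ within $ca$ of $G$. It has $\kappa\le\Psi(k)$ everywhere and $\kappa\le\Psi(k')$ on $V^{+s_{i-1}/(3\lambda)}$.

Smooth $T$ on $B(z,6\rho)$ by Lemma 3 at scale $t$. Then apply Lemma 5 on $B(z,5\rho)$, with the same $t$, with $E=E_{j+1}$, and with $1/2$ in place of $\omega$. We obtain $A'$ with $|A'-T|\le ct$ and

$$\kappa(A',\cdot)\le\begin{cases}\Psi^3(k)&\text{everywhere},\\\Psi^3(k')&\text{on }V^{+s_{i-1}/(4\lambda)},\\2q+3&\text{on }E_{j+1}^{+t/c}.\end{cases}$$

Apply Lemma 1(b) to $T$ and $A'$ with $S=\mathcal B(z,2\rho)^{+\rho/(2\lambda)}$. The result $T''$ is within $ct$ of $T$. It equals $A'$ on $S$, and equals $T$ at points of $\mathcal X$ outside $\mathcal B(z,3\rho)$. It has $\kappa\le\Psi^4(k)$ everywhere and $\kappa\le\Psi^4(k')$ on $V^{+s_{i-1}/(5\lambda)}$.

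Take the rounding of $T''$ as the new values. The resulting table is within $ca$ of $T''$ on $\mathcal B(z,4\rho)$. The first line of (8) follows, by (R), for all inequalities involved in the search.

For the second line, let $x\in Z_{j+1}(s_i)\cap S_i\cap\mathcal B(z,4\rho)$. Either $x\in V$ or $x\in\mathcal B(z,2\rho)$. Since $s_i=t/\sqrt H$, the ball $B(x,2K^2s_i)$ lies in $V^{+s_{i-1}/(5\lambda)}$ in the first case and in $S\cap E_{j+1}^{+t/c}$ in the second. In both cases $\kappa(T'',\cdot)\le\Psi^4(k')$ on this ball, and (R) applies. So this search also succeeds.

*The invariants.* Property I1 and the distance bound in I3 follow from (8) for $i=\chi$ and (4).

Both sweeps change values only in $Z_j(11\lambda\rho)$. A pair at distance at most $\rho$ either lies in $Z$, or lies outside $Z_j(11\lambda\rho)$ and hence in a single cell. Regularity in I3 follows from (8) in the first case and from W1 in the second.

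Finally, let $\Omega'$ be a cell of level $j+1$. If $\pi_{j+1}(\Omega')$ meets $Z_j(11\lambda\rho)$, then $\mathcal X\cap B(z_{\Omega'},3R_{j+1})\subset Z$. Its state is winning by (8) and Lemma 7. Otherwise $\pi_{j+1}(\Omega')$ lies in one cell of level $j$ by (6), and its values have not been changed. Its state is then winning by W3. ∎

**Corollary 2.** The table $F_J$ is $(2K;\rho_J,\infty)$-regular on $B(0,3n/4)$, and $\rho_J$ depends only on $q,\lambda$. It is computed within the time stated in Theorem 2.

*Proof.* The case $J=0$ is immediate. Otherwise $n_J\ge n-6R_0\ge3n/4$. For $x\in\mathcal N_J\cap B(0,3n/4)$ put $x_J=x$ and $x_j=\pi_jx_{j+1}$. Then $d(x,x_j)\le2u_j$ and $x_j\in B(0,n_j)$. By I3,

$$|F_J(x)-F_j(x_j)|\le2\rho_j/H.$$

Given two such points with $d(x,y)\ge\rho_J$, choose $j$ with $\rho_j\le2d(x,y)<\rho_{j-1}$. The regularity in I3 applies to $x_j,y_j$, and the errors above are $O(d(x,y)/H)$. This proves the regularity of $F_J$.

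The nets, partitions and sweep sets take polynomial time to compute. There are $O((J+1)n^q)$ searches, each bounded by (5). ∎

### Proof of Theorem 2

We attach a collar to $\mathcal X$, so that the original points lie deep inside a larger sample.

Fix a large integer $m$. Call $x\in\mathcal X$ *inner* if there is a map $g:\mathbb Z^q\cap m\mathbb B\to\mathcal X$ with $g(0)=x$ and

$$|v-v'|\le d(g(v),g(v'))\le5\lambda|v-v'|.$$

This can be tested in polynomial time. If $|x|\le n-3m$, then $x$ is inner: choose $g(v)$ within distance 1 of $x+3v$.

If $m=m(q,\lambda)$ is large enough, no point with $|x|\ge n-1$ is inner. Otherwise, take counterexamples with $m\to\infty$ and rescale them by $1/m$. A subsequence converges to a bi-Lipschitz map of $\mathbb B$ into a closed half-space that sends $0$ to the boundary. This contradicts invariance of domain.

Let $Y$ be the set of points that are not inner. Form

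$$\widetilde{\mathcal X}=(\mathcal X\times\{0\})\cup(Y\times\{1,\dots,\lfloor n\rfloor\})$$

with the metric $d(x,x')+|t-t'|$. In hidden coordinates it is within Hausdorff distance $3m+2$ of

$$\Pi=(n\mathbb B\times\{0\})\cup(\partial(n\mathbb B)\times[0,n]).$$

The map $(x,t)\mapsto(1+t/n)x$ is Lipschitz on $n\mathbb B\times[0,n]$ and maps $\Pi$ bi-Lipschitz onto $2n\mathbb B$, with absolute constants. Take a net of $\widetilde{\mathcal X}$ with sufficiently large constant mesh. After constant changes of unit, it is a $(\lambda',n')$-sample, where $\lambda'$ and $n'/n$ depend only on $q,\lambda$.

Apply Corollary 2 to this sample and return to the original unit. We obtain a table that is regular on $B(0,3n/2)$ above a constant scale. For large $n$, Lemma 2 gives a map $T$ on $B(0,5n/4)$ with bounded $\kappa$, at bounded distance from the table.

This map is $D$-bi-Lipschitz on $n\mathbb B$. For pairs at bounded distance this follows from (2), and for the remaining pairs from regularity of the table. Let $F(x)$ be the value of the table at a net point nearest to $(x,0)$. For bounded $n$, take $F=0$ and $T=\mathrm{id}$. ∎

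### Proof of Theorem 1 and Corollary 1

Put $n=5L/\varepsilon$ and $b_i=f^{-1}(X_i)$. Cover $\mathbb B$ by at most $(5n)^q$ balls of radius $1/(2n)$ centered in $\mathbb B$. By S1–S2, all of them contain some $b_i$ with the stated probability. On this event every point of $\mathbb B$ is within $1/n$ of some $b_i$.

Merge repeated sample points. Join $X_i$ and $X_j$ by an edge of length $|X_i-X_j|$ when this length is less than $\varepsilon$. Let $d$ be the shortest-path distance. By M2 and P1, each edge has length at least $|b_i-b_j|$. Hence $d(X_i,X_j)\ge|b_i-b_j|$.

If $|b_i-b_j|\le1/n$, the two points are adjacent. Otherwise cut the segment $[b_i,b_j]$ into pieces of length between $1/n$ and $2/n$. Replace each division point by a sample coordinate within distance $1/n$. Each resulting step has length at most $4/n$, so it corresponds to an edge, and it is at most three times as long as its piece. In both cases $d(X_i,X_j)\le3L|b_i-b_j|$.

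Thus the sample with metric $nd$ is a $(3L,n)$-sample. Apply Theorem 2, and put $y_i=F(X_i)/n$ and $h(f(b))=T(nb)/n$. By M2,

$$|b-b'|\le d_{\mathbb X}(f(b),f(b'))\le L|b-b'|.$$

So $h$ is a $D$-chart after enlarging $D$. Outside the event above, the algorithm is stopped at its time bound. This proves Theorem 1.

For the corollary, note that $p_0\le1$. The chosen $\varepsilon$ satisfies $1/\varepsilon\le N$, and the failure probability is at most $N^{1-2.5^q}\le N^{-5}$.

A sample point $X_i$ nearest to $X$ is within distance $\varepsilon/5<\tau$, so $d_{\mathbb X}(X,X_i)\le L\varepsilon$. This gives the bound for $\hat h$. Consequently, a feature $y_j$ nearest to $h(X)$ satisfies $|h(X_j)-h(X)|\le C\varepsilon$. Since $h$ is a $D$-chart, the bound for $\hat g$ follows. ∎

### Proof of Theorem 3

It suffices to replace Corollary 2, because the later arguments do not use $q\ne4$. Take the constant number of levels $J=\lceil(q+1)/\delta\rceil$. Put $K=\Theta^{J\chi}(2\lambda)$, choose $H$ accordingly, and set $M=\lfloor(n/24)^{1/(J+1)}\rfloor$. We may assume that $n$ is large enough to give $M\ge H^{5\chi+7}$.

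Find $F_0$ as before. At each level start from $G=F_j$ and perform only the first sweep, with $Z=\mathcal X$, $U_0=\varnothing$, and a $\rho_j$-net of all of $\mathcal X$.

Suppose that $F_j$ is $(k;r_j,\rho_{j-1})$-regular. The proof for the first sweep applies with $k$ in place of $K_1$ and $K_2$, and uses only Lemmas 1 and 2. It shows that $F_{j+1}$ is $(\Theta^\chi(k);r_{j+1},\rho_j)$-regular and within $\rho_j/H$ of $F_j$. Thus I3 holds at every level, which gives the regularity in Corollary 2.

Each search has $O(M^q)$ entries, each with $O(M^q)$ possible values. It takes time $\exp(O(M^{q+1}))\le\exp(Cn^\delta)$. ∎

## Conclusion

In the noiseless model with a single chart on a ball, uniform local sampling suffices to recover $q$ global coordinates of bounded distortion. For fixed $L$ and $q\ne4$ this takes quasi-polynomial time, and no flatness assumption is needed.

The result concerns computational complexity and does not provide a practical method. The algorithm contains finitely many constants that we have not made explicit. We do not know whether polynomial time is possible, or whether quasi-polynomial time is possible for $q=4$.

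## Appendix A. Theorems from Geometric Topology

**Fact A** (Sullivan, 1979; quantitative form in Tukia and Väisälä, 1981, Section 3). Let $U\subset\mathbb R^q$ be an open cube and $Q\subset U$ a compact set. Let $Y\subset\mathbb R^q$ be closed, $Y'$ a neighborhood of $Y$, and $\zeta>0$. There are $\delta>0$ and an increasing function $\psi$ such that the following holds for every $k$.

If $h:U\to\mathbb R^q$ is an embedding with $\kappa(h,U)\le k$, $|h-\mathrm{id}|\le\delta$ and $h=\mathrm{id}$ on $Y'\cap U$, then there is an embedding $h'$ with $\kappa(h',U)\le\psi(k)$ and $|h'-\mathrm{id}|\le\zeta$. It is the identity on $(Y\cap U)\cup Q$ and equals $h$ outside a compact subset of $U$.

In the remaining facts, $V$ is a manifold without boundary with a smooth structure $\Sigma$, the set $Y\subset V$ is closed, $Q\subset V$ is compact, and $I=[0,1]$. A *concordance rel $Y$* from $\Sigma$ to $\Sigma'$ is a smooth structure on $V\times I$ that restricts to these structures at the ends and equals $\Sigma\times I$ near $Y\times I$.

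**Fact B** (Moise, 1952; Munkres, 1960). Let $\dim V\le3$, and let $\Sigma'$ be a smooth structure equal to $\Sigma$ near $Y$. There is a compactly supported homeomorphism $g$, arbitrarily close to the identity and equal to it near $Y$, such that $g^*\Sigma'=\Sigma$ near $Y\cup Q$.

**Fact C** (Kirby and Siebenmann, 1977, Essay I, Theorem 4.1). Let $\dim V\ge5$, and let $\Gamma$ be a concordance rel $Y$ starting at $\Sigma$. There is a compactly supported homeomorphism $g$ of $V\times I$ such that $g^*\Gamma=\Sigma\times I$ near $(Y\cup Q)\times I$. It can be chosen arbitrarily close to the identity, and equal to it on $V\times\{0\}$ and near $Y\times I$.

**Fact D** (Kirby and Siebenmann, 1977, Essay IV, Theorem 10.1, and Essay V, Section 5). Let $\dim V\ge5$. The concordance classes rel $Y$ of structures equal to $\Sigma$ near $Y$ correspond to the homotopy classes of maps $V\to\mathrm{TOP}/\mathrm O$ that equal the base point near $Y$. The space $\mathrm{TOP}/\mathrm O$ is connected and has finite homotopy groups.

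In particular, there is one class if $V$ is an open ball and $Y$ is empty. There are finitely many classes if $V$ is an open box and $Y$ is its intersection with a finite union of closed boxes parallel to it.

## Appendix B. Lemmas Proofs

Color the closed unit lattice cubes with $3^q$ colors, according to their positions modulo 3. Let $U_Q$ be the open cube of side 2 concentric with $Q$. These larger cubes are disjoint within each color.

A *pass* through a family of cubes treats the colors in turn. We write $Y_i$ for the union of the cubes treated in the first $i$ rounds, and put $m_i=4^{-i}$. We enlarge $\Psi$ finitely many times without changing notation.

### Gluing and Interpolation

**Proof of Lemma 1.** (a) Rescale so that $\eta$ is a small constant depending only on $q$, and put $l=10\cdot3^q\sqrt q$. Make a pass through the cubes that meet $S^{+3l}\setminus S^{+l}$. In round $i$, apply Fact A in each $U_Q$ of that color to make the map the identity on $Y_i^{+m_i}$.

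Only finitely many configurations occur up to translation. The smallness thresholds can therefore be chosen backwards from the last round, depending only on $q$. Each modification preserves the image of $U_Q$, so the map remains an embedding.

The final map is $h$ on $S$ and the identity on $S^{+3l}\setminus S^{+l}$. Let $g$ be this map on $S^{+2l}$ and the identity elsewhere. It is a proper local homeomorphism of $\mathbb R^q$, hence a homeomorphism. Its local distortion at $x$ is controlled through at most $3^q$ successive applications of Fact A, all within distance $l$ of $x$. Take $c_0=6l/\eta$.

(b) By (2), for $x\in S^{+c_0K\eta}$ there is a unique point $h(x)$ within distance $K\eta$ of $x$ with $T(h(x))=T'(x)$. Locally $h=T^{-1}\circ T'$. If $h(x)=h(y)$, then $|x-y|\le2K\eta$ and $T'(x)=T'(y)$, so $x=y$ by (2). Apply (a) to $h$, with $K\eta$ in place of $\eta$, and put $T''=T\circ g$. ∎

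**Proof of Lemma 2.** Fix $\zeta>0$. If $t/a$ is large enough in terms of $q,\lambda,K,\zeta$, the following holds. Let $Q$ be a cube of side $t$ that meets $S$, and suppose that $F$ is $(k;a,\infty)$-regular on $Q^{+2t}$ for an integer $k\le K+1$. Then there is a $\lambda k$-bi-Lipschitz map $T_Q$ on $Q^{+t}$ with

$$|T_Q(x)-F(y)|\le\zeta t\qquad(y\in Y,\ |x-y|\le a).$$

Otherwise, rescale a sequence of counterexamples by $1/t$ and translate them. The domains become dense. By the Arzelà–Ascoli argument, a subsequence of the graphs converges to the graph of a $\lambda k$-bi-Lipschitz map. This is a contradiction.

Take $t$ as the unit of length. For each lattice cube that meets $S$, choose $T_Q$ using the least admissible $k$. Make a pass through these cubes.

Suppose that $T_{i-1}$ is defined on $Y_{i-1}^{+m_{i-1}}$. For $Q$ of color $i$, apply Lemma 1(b) to make $T_Q$ equal to $T_{i-1}$ on $Y_{i-1}^{+m_i}\cap Q^{+m_i}$. The resulting maps, together with $T_{i-1}$, define $T_i$ on $Y_i^{+m_i}$.

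Each round multiplies the approximation error by a constant that depends only on $q,\lambda,K$. A sufficiently small $\zeta$ therefore makes all these applications valid. The final local distortion at $x$ is bounded by $3^q$ iterations of the function in Lemma 1. The starting values are the constants of the maps $T_Q$ for cubes within a distance of $x$ that depends only on $q$. This gives the stated local bound. ∎

### Smoothing

**Proof of Lemma 3.** Take $t=1$. Let $k(Q)$ be the least integer for which $T$ is $k(Q)$-bi-Lipschitz on $Q^{+2}$.

We say that a construction has *finite type* if its germ along each treated cube $Q$, or along $Q\times I$, belongs to a finite list, up to integer translations of source and target. The list may depend only on $q$ and on the largest $k(Q')$ within a distance $C(q)$ of $Q$.

All choices below are fixed once for each possible local datum, independently of $T$, $B$ and $K$. A pass whose data have finite type then produces a result of finite type.

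It suffices to construct a smooth local diffeomorphism $A$ of finite type that is the composition of $T$ with a map moving points by at most 1. The finite lists then bound $\nabla A$, its inverse and $\nabla^2A$. By (2), the relevant numbers $k(Q')$ are at most $\lceil\kappa(T,B(x,c))\rceil$.

*Step 1: a local homeomorphism of finite type.* Make a pass through the cubes that meet $U=B^{+10\sqrt q}$. Put $\delta_i=(c_0+1)^i\delta_0$, with $\delta_0=\delta_0(q)$ so small that $10(c_0+1)\delta_{3^q}<m_{3^q}$.

We construct embeddings $h_i$ of $Y_i^{+m_i}$, with bounded $\kappa$ and $|h_i-\mathrm{id}|\le\delta_i$. The restrictions of $T\circ h_i$ to the sets $Q^{+m_i}$ will belong to finite lists as above.

For $Q$ of color $i$, put $S=Y_{i-1}^{+2m_i}\cap Q^{+2m_i}$. Lemma 1(a) gives a homeomorphism $g$ that equals $h_{i-1}$ on $S$ and moves points by at most $c_0\delta_{i-1}$.

Normalize by integer translations so that $Q=[0,1]^q$ and $T(0)\in[0,1)^q$. Divide the normalized $k(Q)$-bi-Lipschitz maps on $Q^{+2}$ into finitely many classes of uniform diameter less than $\delta_{i-1}/k(Q)$. The datum consists of $k(Q)$, the class of $T$, the set $S$, and the map $T\circ h_{i-1}|_S$.

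For each datum that occurs, fix one pair $(T^*,g^*)$ producing it. Define

$$h_i=T^{-1}\circ T^*\circ g^*\quad\text{on }Q^{+2m_i}.$$

This map is defined by (2), agrees with $h_{i-1}$ on $S$, and moves points by at most $\delta_i$. The composition $T\circ h_i=T^*\circ g^*$ depends only on the datum.

Keep $h_{i-1}$ on $Y_{i-1}^{+2m_i}$, and restrict the combined map to $Y_i^{+m_i}$. It is injective there, because two points with the same image are within $2\delta_i$ of each other and so lie in one piece.

After the last round we have a local homeomorphism $T_1=T\circ h_{3^q}$ of finite type on $U$. Let $\Sigma$ be the standard smooth structure, and put $\Sigma'=T_1^*\Sigma$.

*Step 2: the case $q\le3$.* Make a pass through the cubes that meet $B$. In each $U_Q$ apply Fact B with $Y=Y_{i-1}\cap U_Q$, and compose the current map with the resulting homeomorphism. Choose that homeomorphism from the local datum, moving points by at most $3^{-q}/2$. The final map is the required $A$.

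*Step 3: a concordance of finite type for $q\ge5$.* By Fact D there is a concordance $\Gamma$ from $\Sigma$ to $\Sigma'$ on $U\times I$. After attaching collars, we may assume that it is a product over $[0,1/3)$ and $(2/3,1]$.

Make a pass through the cubes that meet $B^{+5\sqrt q}$. For $Q$ of color $i$, put $V=U_Q\times(0,1)$. Let $Y$ be the part of $V$ that lies over $Y_{i-1}$ or has last coordinate outside $(1/4,3/4)$.

The germ of $\Gamma$ along $Y$ has finitely many possibilities by induction. For each germ, Fact D leaves finitely many concordance classes rel $Y$. Fix a representative $\Gamma^*$ of each class.

Apply Fact C to a concordance from the appropriate $\Gamma^*$ to $\Gamma|_V$, and restrict the resulting homeomorphism to the top end. This gives a compactly supported homeomorphism $g$ of $V$, equal to the identity near $Y$, with $g^*\Gamma=\Gamma^*$ near $Q\times[1/4,3/4]$. Replace $\Gamma$ by $g^*\Gamma$. Earlier germs and the two ends are unchanged. After the pass, $\Gamma$ has finite type.

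*Step 4: straightening the concordance.* Make a pass through the cubes that meet $B$. Apply Fact C in $U_Q\times I$ with $Y=Y_{i-1}\cap U_Q$. Choose $g$ from the local datum, moving points by at most $3^{-q}/2$. Replace $\Gamma$ by $g^*\Gamma$, and compose the current map with the restriction of $g$ to the top end.

The top structure of $\Gamma$ always remains the pullback of $\Sigma$ by the current map. At the end it equals $\Sigma$ near all treated cubes. Hence the final map is a smooth local diffeomorphism of finite type. ∎

### Thin Walls

**Proof of Lemma 4.** Let $\chi_1$ colors suffice for a $t/4$-net when points of the same color must be more than $\lambda(\Lambda+3)t$ apart. Let $\chi_2$ colors suffice for a $\sigma$-net when they must be more than $6\sigma$ apart. Put

$$\zeta=\frac1{16\lambda\Lambda(\chi_2+1)},\qquad b=100/\zeta,\qquad\sigma_k=Rb^{-k}.$$

Start by labeling each point with a nearest point of an $R/4$-net. Then perform the following step for $k=1,2,\dots$ while $\sigma_k\ge1$.

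Write $k=l\chi_1+i$ with $1\le i\le\chi_1$. Let $v_k$ be the $d$-distance to the $i$-th color class of a fixed $\sigma_{l\chi_1}/4$-net, and skip the step if that class is empty. For each $z$ in a colored $\sigma_k$-net and each integer $m$ congruent to the color of $z$ modulo $\chi_2$, define the *plate*

$$\{x\in\mathcal B(z,3\sigma_k):|v_k(x)-m\zeta\sigma_k|<\zeta\sigma_k/2\}.$$

These plates are disjoint. Give all points of each nonempty plate the current label of one of its points.

The final labels define the cells. After step $k$, labels travel a total distance of at most $\sum_{k'>k}6\sigma_{k'}\le\zeta\sigma_k/8$. In particular, each cell lies within $R/2$ of its label.

We claim that, for small $\beta>0$, no $\Lambda$-graph over an interval of length $t\in[1/\beta,R]$ lies in $E^{+\beta t}$. After decreasing $\beta$ by the factor $b^{\chi_1}$, it suffices to treat $t=\sigma_{l\chi_1}$.

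Suppose that such a graph $\gamma$ exists, and choose $x(\theta)\in E$ within $\beta t$ of $\gamma(\theta)$. Then

$$d(x(\theta),x(\theta'))\le\lambda(\Lambda|\theta-\theta'|+2\beta t).$$

The two endpoints are at $d$-distance between $0.9t$ and $\lambda(\Lambda+1)t$. Let $i$ be the color of a net point within $t/4$ of the first endpoint. For $k=l\chi_1+i$, the function $v_k$ increases by at least $t/4$ between the endpoints.

Write $\sigma=\sigma_k$, and divide the interval into $\lceil2\lambda\Lambda t/\sigma\rceil$ equal pieces. On one piece $v_k$ increases by at least $(\chi_2+1)\zeta\sigma$. For small $\beta$, all points $x(\theta)$ of this piece lie in one ball $\mathcal B(z,2\sigma)$ centered in the $\sigma$-net. Also, the jumps of $v_k(x(\theta))$ are smaller than $\zeta\sigma/4$.

Hence some $x=x(\theta)$ satisfies $|v_k(x)-m\zeta\sigma|\le\zeta\sigma/4$ with $m$ congruent to the color of $z$. All points at distance less than $\zeta\sigma/4$ from $x$ belong to one plate. All points at distance less than $\zeta\sigma/8$ therefore have the same final label. For small $\beta$ this radius exceeds $3\lambda$, contrary to $x\in E$. The claim follows.

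Now let $\beta t\ge2s$, and divide the interval into $m_*=\lceil2\Lambda/\beta\rceil$ equal parts. By the claim, the graph over one part avoids $E^{+s}$. Repeat in the other parts while their length is at least $2s/\beta$. Each generation leaves a fraction $1-1/m_*$ of the length, which gives (3). ∎

### The Reset

**Proof of Lemma 5.** The set $\mathcal K=\{\Phi\le\Phi_*+1\}$ is compact. In terms of singular values, $\Phi=\sum(\sigma_i^2+\sigma_i^{-2})$. Its only critical points are therefore the orthogonal matrices, where $\Phi=2q$.

By compactness there are $\xi,\nu_0\in(0,1)$ with two properties:

- On each ball of radius $5\xi$ centered in $\mathcal K$, the function $\Phi$ has uniformly bounded gradient and varies by at most 1.
- For $P\in\mathcal K$ with $\Phi(P)\ge2q+1$, there are a unit vector $v$ and a coordinate vector $e$ such that

$$\langle\nabla\Phi(P'),v\otimes e'\rangle\le-\nu_0\quad\text{whenever }|P'-P|\le5\xi,\ |e'-e|\le\xi.\tag{9}$$

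Put $\Lambda=\sqrt{1+\xi^{-2}}$.

*Width functions.* For a bounded open set $O$ and a coordinate vector $e$, define

$$W(x)=\sup\{|\gamma^{-1}(O)|-\theta\}.$$

The supremum is over $\theta\ge0$ and $\Lambda$-graphs $\gamma$ in direction $e$ that end at $x+\theta e$. Clearly $0\le W\le\sup_\gamma|\gamma^{-1}(O)|$.

Appending a segment to $\gamma$ shows that $W(x+y)\ge W(x)$ when $|y|\le\Lambda\langle y,e\rangle$. The definition also gives $W(x+ae)\le W(x)+a$ for $a\ge0$.

Equality holds if $[x,x+ae]\subset O$. Indeed, take a competitor $(\gamma,\theta)$ for $x$. If $\theta\ge a$, replace $\theta$ by $\theta-a$. Otherwise append the segment from $x+\theta e$ to $x+ae$ and replace $\theta$ by 0. In both cases the value increases by $a$.

Thus $W$ is Lipschitz and, almost everywhere,

$$0\le\partial_eW\le1,\qquad|\nabla W-(\partial_eW)e|\le\xi\,\partial_eW,\qquad\partial_eW=1\text{ on }O.\tag{10}$$

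The first two conditions are convex, so mollification preserves them.

*One step.* Put $t_k=\vartheta^kt$, where $\vartheta>0$ will be small. We construct maps $A_k$ on $B^{+t}$ with $A_0=A$, $\nabla A_k\in\mathcal K$ and $|\nabla^2A_k|\le C_0/t_k$. Here $C_0\ge\Phi_*$ is a constant fixed below.

Put $\ell=\xi t_k/(4C_0)$. Take a smooth partition of unity $\varphi_z$ subordinate to balls $B(z,\ell)$, with bounded overlap and derivatives of orders one and two bounded by $C(q)/\ell$ and $C(q)/\ell^2$. On each such ball that meets $B$ we have $|\nabla A_k-\nabla A_k(z)|\le\xi$.

Call $z$ *active* if its ball meets $B$ and $\Phi(\nabla A_k(z))\ge2q+1$. For active $z$ take $v_z,e_z$ from (9). Let $W_z$ be the width function of $B(z,2\ell)\cap E^{+2t_{k+1}}$ in direction $e_z$, mollified at radius $t_{k+1}\le\ell$. By (3) and (10),

$$0\le W_z\le\nu\ell,\qquad|\nabla^2W_z|\le C(q)/t_{k+1},\qquad\nabla W_z=\beta_ze'_z.$$

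Here $\nu=O((C_0\vartheta)^\alpha)$, $|e'_z-e_z|\le\xi$ and $0\le\beta_z\le1$. Moreover, $\beta_z=1$ on $B(z,\ell)\cap E^{+t_{k+1}}$.

Define

$$A_{k+1}=A_k+\xi\sum_{z\text{ active}}\varphi_zW_zv_z.$$

Its derivative is $\nabla A_k+\xi\sum\varphi_z\beta_z\,v_z\otimes e'_z+O(\nu)$, and the middle term has norm at most $2\xi$. Integrating (9) along the corresponding segment of matrices gives

$$\Phi(\nabla A_{k+1})\le\Phi(\nabla A_k)-\nu_0\xi\sum_{z\text{ active}}\varphi_z\beta_z+O(\nu).\tag{11}$$

Also, $|\nabla^2A_{k+1}|\le C_0/t_k+C(q)/t_{k+1}$ when $\nu\le1$. Fix $C_0\ge\max\{\Phi_*,2C(q)\}$. For $\vartheta\le1/2$ the required second-derivative bound follows.

*Iteration.* Perform $m=\lceil\Phi_*/(\nu_0\xi)\rceil$ steps with $\vartheta=(\omega/C_2)^{1/\alpha}$. For a large constant $C_2$, all the smallness requirements hold and the error terms in (11) sum to at most $\omega$. In particular the derivatives stay in $\mathcal K$. The map $A'=A_m$ satisfies $\Phi(\nabla A')\le\Phi(\nabla A)+\omega$ and $|A'-A|\le t$.

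Let $x\in B\cap E^{+t_m}$. Whenever $\Phi(\nabla A_k(x))\ge2q+2$, every $z$ with $\varphi_z(x)>0$ is active and has $\beta_z(x)=1$. The sum in (11) then equals 1. This cannot happen in all $m$ steps, since $\Phi\ge2q$. Hence $\Phi(\nabla A_k(x))<2q+2$ for some $k$, and so $\Phi(\nabla A'(x))\le2q+3$.

Finally, choose $C_1$ so large that $(\omega/C_1)^{C_1}\le\vartheta^m/C_0$ for all $0<\omega\le1/2$. Then $1\le s\le t_m/C_0$. This justifies each use of (3), and gives $|\nabla^2A'|\le1/s$ and $E^{+s}\subset E^{+t_m}$. ∎

## References

Alberti, G., M. Csörnyei and D. Preiss, 2010. Differentiability of Lipschitz functions, structure of null sets, and other problems. Proc. International Congress of Mathematicians, Vol. III: 1379-1394.

Arora, S., 1998. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. J. ACM, 45: 753-782.

arXiv:2612.27232. Bi-Lipschitz distortion and finite metric criteria for chord-arc hypersurfaces. Preprint.

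arXiv:2612.29362. Compactness and bi-Lipschitz stability of Alexandrov spaces. Preprint.

arXiv:2612.41019. Quasisymmetric parametrizations and ambient extensions for chord-arc hypersurfaces with small constant. Preprint.

Attie, O., 1994. Quasi-isometry classification of some manifolds of bounded geometry. Math. Z., 216: 501-527.

Baraniuk, R.G. and M.B. Wakin, 2009. Random projections of smooth manifolds. Found. Comput. Math., 9: 51-77.

Bernstein, A. and A. Kuleshov, 2014. Low-dimensional data representation in data analysis. In: Artificial Neural Networks in Pattern Recognition, Springer, pp: 47-58.

Bishop, C.J., 1999. A quasisymmetric surface with no rectifiable curves. Proc. Amer. Math. Soc., 127: 2035-2040.

Bishop, C.J., 2007. An $A_1$ weight not comparable with any quasiconformal Jacobian. Contemp. Math., 432: 7-18.

Boissonnat, J.-D., A. Lieutier and M. Wintraecken, 2019. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. J. Appl. Comput. Topol., 3: 29-58.

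de Silva, V. and J.B. Tenenbaum, 2003. Global versus local methods in nonlinear dimensionality reduction. Advances in Neural Information Processing Systems, 15.

Donoho, D.L. and C. Grimes, 2003. Hessian eigenmaps: Locally linear embedding techniques for high-dimensional data. Proc. Natl. Acad. Sci., 100: 5591-5596.

Fefferman, C., S. Ivanov, Y. Kurylev, M. Lassas and H. Narayanan, 2020. Reconstruction and interpolation of manifolds. I: The geometric Whitney problem. Found. Comput. Math., 20: 1035-1133.

Goldberg, Y., A. Zakai, D. Kushnir and Y. Ritov, 2008. Manifold learning: The price of normalization. J. Mach. Learn. Res., 9: 1909-1939.

John, F., 1968. On quasi-isometric mappings, I. Comm. Pure Appl. Math., 21: 77-110.

Jones, P.W., M. Maggioni and R. Schul, 2008. Manifold parametrizations by eigenfunctions of the Laplacian and heat kernels. Proc. Natl. Acad. Sci., 105: 1803-1808.

Jorge, L.P. and F. Xavier, 1980. A complete minimal surface in $\mathbb R^3$ between two parallel planes. Ann. Math., 112: 203-206.

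Kirby, R.C. and L.C. Siebenmann, 1977. Foundational Essays on Topological Manifolds, Smoothings, and Triangulations. Princeton University Press.

Laakso, T.J., 2002. Plane with $A_\infty$-weighted metric not bilipschitz embeddable to $\mathbb R^n$. Bull. London Math. Soc., 34: 667-676.

Matoušek, J. and A. Sidiropoulos, 2010. Inapproximability for metric embeddings into $\mathbb R^d$. Trans. Amer. Math. Soc., 362: 6341-6365.

Moise, E.E., 1952. Affine structures in 3-manifolds. V. The triangulation theorem and Hauptvermutung. Ann. Math., 56: 96-114.

Munkres, J., 1960. Obstructions to the smoothing of piecewise-differentiable homeomorphisms. Ann. Math., 72: 521-554.

Sullivan, D., 1979. Hyperbolic geometry and homeomorphisms. In: Geometric Topology, Academic Press, pp: 543-555.

Tenenbaum, J.B., V. de Silva and J.C. Langford, 2000. A global geometric framework for nonlinear dimensionality reduction. Science, 290: 2319-2323.

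Tukia, P. and J. Väisälä, 1981. Lipschitz and quasiconformal approximation and extension. Ann. Acad. Sci. Fenn. Ser. A I Math., 6: 303-342.

Tukia, P. and J. Väisälä, 1982. Quasiconformal extension from dimension $n$ to $n+1$. Ann. Math., 115: 331-348.

Verma, N., 2013. Distance preserving embeddings for general $n$-dimensional manifolds. J. Mach. Learn. Res., 14: 2415-2448.

Vigouroux, D., L. Drumetz, R. Fablet and F. Rousseau, 2026. Discovering data manifold geometry through geometric properties. arXiv:2602.02611.

Yanovich, Yu.A., 2016. Asymptotic properties of local sampling on manifold. J. Math. Stat., 12: 157-175.
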